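\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\bar\eta}

\begin{document}

\title{The maximum tolerable loss of a thermal wiretap channel\\ under restricted eavesdropping, to within 1.25\,dB}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricting the light available to an eavesdropper extends the range of secret key distillation, but the ultimate range has been unknown. We study the model of Pan \emph{et al.}, in which Eve injects half of a two-mode squeezed vacuum with $n_e$ photons into a channel of transmissivity $\eta$ and collects a fraction $\kappa$ of the lost light. With unlimited public discussion, we locate the maximum tolerable loss to within $1.25$\,dB for all $\kappa$ and $n_e$. At low noise the critical transmissivity is $\kappa n_e/(1+n_e)$, up to a relative error of $n_e^2/3$. The converse covers all adaptive quantum protocols. Achievability needs only coherent states, heterodyne detection and a recursive classical post-processing, although its rates are very small. We find the threshold exactly in two variants: when Eve must measure each pulse on arrival, and when she may perform any collective attack on a given fraction of the light while the rest follows an uncharacterized bypass.
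\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{oise} limits the distance over which quantum key distribution (QKD) is possible. Against an eavesdropper Eve who holds the whole environment, the limit is known. Mele, Lami and Giovannetti~\cite{MLG} showed that a thermal channel yields key exactly when it does not break entanglement, which matches the upper bound of~\cite{PLOB}. Earlier, Navascu\'es \emph{et al.}~\cite{Nav} reached the entanglement limit for two-mode Gaussian states with Gaussian measurements, against an Eve who measures before reconciliation.

In free space Eve may be able to collect only part of the light. Pan \emph{et al.}~\cite{Pan} described this by the wiretap channel
\begin{equation}\label{model}
b=\sqrt\eta\,a+\sqrt{\be}\,e',\qquad
e=\sqrt\kappa\,\bigl(\sqrt{\be}\,a-\sqrt\eta\,e'\bigr)+\sqrt{1-\kappa}\,f',
\end{equation}
where $\be=1-\eta$. Alice sends mode $a$, Bob receives $b$, and $f'$ is in the vacuum. Eve prepares a two-mode squeezed vacuum (TMSV) on modes $e',r$ with $n=n_e$ photons per mode. She injects $e'$ and holds $e$ and $r$. The remaining output $F$ is lost to everyone. Throughout, $0<\eta,\kappa<1$ and $n>0$.

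Ref.~\cite{Pan} gave hashing lower bounds and a relative entropy of entanglement upper bound, with a gap between them. Later work added bypass channels and analyzed specific protocols~\cite{Gha,Woo}. The entanglement criterion does not settle the range in these models. Since Eve does not hold a purification, key can exist even when the channel from Alice to Bob breaks entanglement.

In this work we ask for which parameters any key can be distilled. Let $K$ be the secret key capacity of~(\ref{model}), with arbitrary inputs, adaptive local operations, unlimited authenticated public discussion, and security in trace distance. Let $K_{\rm ind}\ge K$ be the capacity against individual attacks. There Eve measures each pair $(e,r)$ on arrival, always with the same measurement, which is arbitrary and unknown to Alice and Bob. Our results depend on two combinations of the parameters,
\begin{equation}\label{qw}
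q=\frac{\kappa\,\be^2\,n(n+1)}{\eta},\qquad w=1+(1-\kappa)n,
\end{equation}
and on two curves,
\begin{equation}\label{curves}
q_-(w)=\frac{3w^3}{1+w+w^2},\qquad
q_+(w)=\begin{cases}w^2,&w\le2,\\ 4(w-1),&w\ge2.\end{cases}
\end{equation}

The main findings are these.
\begin{itemize}
\item We prove $K>0$ for $q<q_-(w)$ and $K=0$ for $q\ge q_+(w)$. This fixes the maximum tolerable loss to within $1.25$\,dB for all parameters, and to within $2\times10^{-4}$\,dB for $n_e\le0.01$.
\item Against individual attacks the threshold is exact: $K_{\rm ind}>0$ if and only if $q<q_+(w)$.
\item Suppose Eve may perform any collective attack on a fraction $\chi$ of Alice's light, the rest follows an unknown memoryless bypass, and Bob observes a thermal channel with $N$ noise photons. Then key can be guaranteed if and only if $\eta>\chi N$.
\end{itemize}
We do not decide whether $K>0$ between the two curves. Our achievability results establish positive asymptotic rates, not practical ones.

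Sections~\ref{LB} and~\ref{UB} develop the methods for achievability and for the converse. Section~\ref{res} applies them to~(\ref{model}). Section~\ref{comp} compares the result with the bypass model, and Section~\ref{concl} concludes. Logarithms are natural, except in decibels.

\section{Achievability of Secret Key under Restricted Eavesdropping}\label{LB}

\subsection{Sources and Eve's Estimates}

A \emph{source} consists of classical data $x$ for Alice, classical data $y$ for Bob, and a state $\rho_{xy}$ for Eve. In our initial sources, Alice sends a coherent state whose amplitude $\alpha$ is circular Gaussian with $\E|\alpha|^2=V$, and Bob records the heterodyne outcome $y$.

A \emph{derived source} is obtained from a finite block of copies by local randomness and publicly announced post-selection with positive success probability. Different blocks are independent. A positive key rate from a derived source therefore gives a positive rate per channel use.

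For a complex function $f(x,y)$ write $\sigma[f]=\E[f\rho_{xy}]$ and $\sigma=\sigma[1]$. We measure Eve's knowledge of $f$ by the right logarithmic derivative metric of Yuen and Lax~\cite{YL}:
\begin{equation}\label{Ldef}
\mathsf L(T|\sigma)=\sup_{H}\bigl\{2\re\Tr HT-\Tr H\sigma H^\dagger\bigr\},\qquad
L(f)=\mathsf L(\sigma[f]\,|\,\sigma).
\end{equation}
The supremum is over bounded operators, not necessarily Hermitian. In general $L(f)\ne L(\bar f)$. We use four standard properties.

\begin{enumerate}
\item[(a)] By the Riesz theorem, $\mathsf L(T|\sigma)$ is the least squared Hilbert--Schmidt norm of an $X$ with $T=\sigma^{1/2}X$. The minimizer is the solution whose range lies in the support of $\sigma$. Hence $L$ is a positive semidefinite Hermitian form, and for products of functions of independent sources its Gram matrices multiply entrywise.
\item[(b)] $L(f)\le\E|f|^2$, because $|\Tr H\rho|^2\le\Tr H\rho H^\dagger$ for every state $\rho$. In particular $L$ is continuous in mean square.
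\item[(c)] By~(\ref{Ldef}), $\mathsf L$ is jointly convex, and $\sigma'\ge c\sigma$ implies $\mathsf L(T|\sigma')\le\mathsf L(T|\sigma)/c$. By the Kadison--Schwarz inequality, it does not increase when Eve applies a channel.
\item[(d)] If Eve holds a classical variable $Z$, then $L(f)=L(\bar f)=\E|\E[f|Z]|^2$. Taking the supremum over her measurements and using (c),
\begin{equation}\label{Vdef}
\mathcal V(f):=\sup_Z\E\bigl|\E[f|Z]\bigr|^2\le\min\{L(f),L(\bar f)\}.
\end{equation}
The function $\sqrt{\mathcal V}$ is a seminorm.
\end{enumerate}

\subsection{From Weak Correlations to Key}

The next lemma is a small-bias form of the known conditions for Maurer's advantage distillation~\cite{Mau}; see~\cite{Nav,BA,TLR}. It is proved in Appendix~\ref{appAD}.

\begin{lemma}\label{AD}
Let Alice and Bob hold bounded real variables $u$ and $v$ with $\E[uv]=c>0$. They can distill key at a positive rate in either of two cases:
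\begin{enumerate}
\item[(i)] Eve is quantum and $\mathcal V(u+v)\le s<2c$;
\item[(ii)] Eve holds only a classical $Z$, and $\E(\E[u+v|Z])^2\le s<4c$.
\end{enumerate}
In each case the protocol depends only on $s$ and the law of $(u,v)$.
\end{lemma}

Call bounded complex variables $U$ (Alice's) and $W$ (Bob's) a \emph{normalized pair} if
\begin{equation}\label{pair}
\E U=\E W=\E[UW]=0,\qquad \E[U\bar W]=1 .
\end{equation}
The following criterion has the form of the Hillery--Zubairy entanglement test~\cite{HZ}, but it needs no entanglement.

\begin{lemma}\label{crit}
Suppose a normalized pair has $L(U)\le A$ and $L(\bar W)\le B$, where $A,B>0$ and $AB<1$. Then key can be distilled at a positive rate, by a protocol depending only on $A$, $B$ and the law of $(U,W)$.
\end{lemma}
\begin{IEEEproof}
Take $k$ copies and set
\[
u=(B/A)^{k/4}\re\prod_iU_i,\qquad v=(A/B)^{k/4}\re\prod_iW_i .
\]
By~(\ref{pair}), $\E[uv]=1/2$. By (a) and (d), both $\mathcal V(u)$ and $\mathcal V(v)$ are at most $(AB)^{k/2}$. Thus $\mathcal V(u+v)\le4(AB)^{k/2}<1$ for large $k$, and Lemma~\ref{AD}(i) applies.
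\end{IEEEproof}

\subsection{Multiplication and Masking}

We will show that a source can be processed until it meets this criterion, even if it does not meet it initially. To follow the processing we keep the whole Gram matrix of $U$ and $W$.

\begin{definition}\label{att}
A positive semidefinite Hermitian form $G$ on $\mathbb C^2$ is \emph{attainable} if, for every $\delta>0$, some derived source has a normalized pair with $L(\bar W)\le1+\delta$ and
\begin{equation}
L(z_1U+z_2W)\le G(z_1,z_2)+\delta\,(|z_1|^2+|z_2|^2)\quad\text{for all }z_1,z_2 .
\end{equation}
\end{definition}

We identify $G$ with its matrix. By Lemma~\ref{crit}, an attainable form with $G_{11}<1$ gives $K>0$.

\begin{lemma}[Multiplication]\label{mult}
If $G$ is attainable, so is its entrywise square.
\end{lemma}
\begin{IEEEproof}
On two copies, $(U_1U_2,W_1W_2)$ is a normalized pair. Apply (a). By the Schur product theorem, entrywise squaring preserves the order of positive semidefinite matrices.
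\end{IEEEproof}

In the second operation Bob chooses a private complex number and post-selects a long block so that his data are slightly biased toward it. Alice sums her variables over the block. Eve cannot fully separate the effect of this sum from that of the unknown bias.

\begin{lemma}[Masking]\label{mask}
If $G$ is attainable, then for every $\theta>0$ so is
\begin{equation}\label{maskeq}
G'(z_1,z_2)=\frac1{1+\theta}\,\min_{z\in\mathbb C}\left\{\frac{|\theta z_1+(1+\theta)z_2-z|^2}{\theta}+G(z_1,z)\right\}.
\end{equation}
\end{lemma}

On Gaussian data this operation resembles virtual noiseless amplification~\cite{FC,Walk}. The lemma holds for arbitrary sources, so it can be applied after multiplication has made the data non-Gaussian. Its proof, in Appendix~\ref{appMask}, adapts the argument behind Stam's inequality~\cite{Stam,KS}.

\section{Upper Bound on the Tolerable Loss}\label{UB}

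We use the principle underlying intrinsic information~\cite{MW}. Suppose Eve can obtain a classical outcome $Z$ such that the resulting channel has the following form: the input is measured to give $Z$, and Bob receives a state depending only on $Z$.

Each channel use can then be simulated by Alice measuring her input and announcing $Z$. In any adaptive protocol, Alice and Bob are therefore in a product state conditional on Eve's classical record. If Alice's first key bit is nearly uniform given that record, it disagrees with Bob's with probability near $1/2$. So no key can be distilled.

\begin{proposition}\label{conv}
If $q\ge q_+(w)$, then $K=K_{\rm ind}=0$.
\end{proposition}
\begin{IEEEproof}
Put $\rho=\eta/\kappa$ and choose $\tau,s\ge0$. Eve measures
\begin{equation}
Z=\bigl(\sqrt\rho\,e+\tau r^\dagger+\hat v+\xi\bigr)/\sqrt{\be}.
\end{equation}
Here $\xi$ is independent circular Gaussian noise with $\E|\xi|^2=s$. The operator $\hat v$ is $\sqrt{|\rho-\tau^2|}$ times the creation operator of a vacuum ancilla if $\rho>\tau^2$, and times its annihilation operator otherwise. Thus $[Z,Z^\dagger]=0$, and both quadratures of $Z$ can be measured.

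By~(\ref{model}), $Z=\sqrt\eta\,a+\zeta$ and $b=Z+\nu$, where
\begin{align}
\sqrt{\be}\,\zeta&=-\eta e'+\tau r^\dagger+\sqrt{\rho-\eta}\,f'+\hat v+\xi,\\
\sqrt{\be}\,\nu&=e'-\tau r^\dagger-\sqrt{\rho-\eta}\,f'-\hat v-\xi .
\end{align}
The operator $\nu=b-Z$ is a bosonic mode commuting with $Z$, $a$ and their adjoints, hence also with $\zeta$ and $\zeta^\dagger$. We have $\langle\nu\zeta\rangle=0$. Using $\langle e'r\rangle=\sqrt{n(n+1)}$,
\begin{align}
\tfrac{\be}{2}\langle\nu\zeta^\dagger+\zeta^\dagger\nu\rangle&=S(\tau)-\max\{\rho,\tau^2\}-s,\\
S(\tau)&:=\tau(1+\eta)\sqrt{n(n+1)}-n(\eta+\tau^2).
\end{align}

Suppose that $S(\tau)\ge\max\{\rho,\tau^2\}$. Eve can then choose $s$ to make this correlation zero. Since $\nu$ and $\zeta$ are jointly Gaussian and independent of the input, their characteristic function factorizes. So $\nu$ is in a fixed thermal state, independent of $Z$ and of every reference system. Bob receives that state displaced by $Z$, and the channel has the form described above. It remains to find $\tau$.

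\emph{Case $q\ge w^2$.} The identity
\begin{equation}\label{factor}
\eta\,(q-w^2)=\bigl(\kappa n-\eta(n+1)\bigr)\bigl(n+1-\kappa\eta n\bigr)
\end{equation}
gives $\rho\le n/(n+1)$. Take $\tau^2=n/(n+1)$, for which $S(\tau)=\tau^2$.

\emph{Case $w\ge2$ and $q\ge4(w-1)$.} Take $\tau=\frac{1+\eta}2\sqrt{(n+1)/n}$. Then
\begin{equation}
S(\tau)=\eta+\frac{\be^2(n+1)}4,\qquad S(\tau)-\tau^2=\frac{\be^2(n^2-1)-4\eta}{4n}.
\end{equation}
The assumption on $q$ reads $\be^2(n+1)\ge4\eta(1-\kappa)/\kappa$, which is $S(\tau)\ge\rho$. The assumption $w\ge2$ gives $n>1$ and $(1-\kappa)/\kappa\ge1/(n-1)$. Together they give $S(\tau)\ge\tau^2$.
\end{IEEEproof}

The upper bound of~\cite{Pan} hands $F$ to Alice, and it cannot vanish when $q<w^2$. To see this, note that a state separable across $AF:B$ satisfies
\[
\langle(b-M)^\dagger(b-M)\rangle+[M,M^\dagger]\ge0
\]
for every $M$ linear in the mode operators of $AF$. Indeed, on a product state the left side is at least $|\langle b\rangle-\langle M\rangle|^2$. Let Alice keep mode $a_0$ of a TMSV, let $f$ be the mode of $F$, and take $M=(\sqrt\eta-\mu\sqrt{\be})a_0^\dagger+\mu f/\sqrt{1-\kappa}$. At large squeezing the left side tends to
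\[
n(\sqrt{\be}+\mu\sqrt\eta)^2-(\sqrt\eta-\mu\sqrt{\be})^2+\frac{\mu^2}{1-\kappa}.
\]
This is negative for some real $\mu$ when $\eta(n+1)>\kappa n$, which by~(\ref{factor}) means $q<w^2$.

In particular, for $\kappa\le\eta$ that bound is positive at every noise level. Proposition~\ref{conv} shows that the capacity nevertheless vanishes at finite noise, since $q$ grows quadratically in $n$ and $q_+$ only linearly.

\section{Threshold Derivation with Numerical Results}\label{res}

\subsection{The Initial Form}

For $0<\epsilon<1$ define
\begin{equation}\label{G}
G_{q,w,\epsilon}(z_1,z_2)=q\epsilon\,|z_1|^2+\frac{|(1-w\epsilon)z_1+z_2|^2}{1-\epsilon}.
\end{equation}
Its matrix is real and is determined by
\begin{equation}\label{entries}
G_{22}=\frac1{1-\epsilon},\qquad G_{12}=\frac{1-w\epsilon}{1-\epsilon},\qquad\det G=\frac{q\epsilon}{1-\epsilon}.
\end{equation}

\begin{lemma}\label{init}
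Let $q,w$ be given by~(\ref{qw}) and let $\epsilon_0=1/(1+n(1-\kappa\eta))$. Then $G_{q,w,\epsilon_0}$ is attainable from a single channel use, without post-selection.
\end{lemma}
\begin{IEEEproof}
Bob's mean photon number is $n_B=\eta V+\be n$. For any bounded operator $H$ of Eve,
\[
|\Tr H\sigma[\bar y]|^2=|\langle b^\dagger H\rangle|^2\le\langle b^\dagger b\rangle\langle H^\dagger H\rangle .
\]
Therefore
\begin{equation}\label{ybound}
L(\bar y)\le n_B .
\end{equation}

Next let $\mathbf r=(e,r^\dagger)^T$ and $\Gamma=\langle\mathbf r\mathbf r^\dagger\rangle$. For $f$ complex linear in $\alpha$ and $y$, put $v_f=\langle f\mathbf r^\dagger\rangle$ and $H_f=v_f\Gamma^{-1}\mathbf r$. Then $\langle H_fQ\rangle=\langle fQ\rangle$ for every real linear combination $Q$ of Eve's quadratures. For the components along $\mathbf r^\dagger$ this holds by construction, and along $\mathbf r$ both sides vanish.

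In a centered Gaussian state, $\langle Ae^{iQ}\rangle=i\langle AQ\rangle\langle e^{iQ}\rangle$ for every linear $A$. Hence $\sigma[f]$ and $\sigma H_f$ have the same characteristic function and are equal. By (a),
\begin{equation}\label{gauss}
L(f)=\langle H_fH_f^\dagger\rangle=v_f\Gamma^{-1}v_f^\dagger .
\end{equation}

Take $U=\alpha\sqrt{n_B}/(\sqrt\eta\,V)$ and $W=y/\sqrt{n_B}$. They satisfy~(\ref{pair}) and $L(\bar W)\le1$. As $V\to0$,
\begin{gather}
\Gamma\to\begin{pmatrix}1+\kappa\eta n&-\sqrt{\kappa\eta n(n+1)}\\-\sqrt{\kappa\eta n(n+1)}&n\end{pmatrix},\\
v_U\to\bigl(\be\sqrt{\kappa n/\eta},\,0\bigr),\qquad v_W\to\bigl(-\sqrt{\kappa\eta n},\,\sqrt{n+1}\bigr).
\end{gather}
The limiting Gram matrix has
\begin{equation}
G_{22}=1+\frac1{n(1-\kappa\eta)},\qquad G_{12}=\frac{\kappa\be}{1-\kappa\eta},\qquad\det G=\frac q{n(1-\kappa\eta)},
\end{equation}
which is~(\ref{entries}) at $\epsilon=\epsilon_0$.

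Finally, fix a small $V>0$ and replace each of $U,W$ by zero when its modulus exceeds a large cutoff. The three vanishing moments in~(\ref{pair}) remain zero by phase symmetry. Rescale $U$ to restore the fourth. By (b), the changes in $L$ are arbitrarily small.
\end{IEEEproof}

\subsection{Eve with a Quantum Memory}

\begin{theorem}\label{main}
For the channel~(\ref{model}), $K=0$ if $q\ge q_+(w)$. If $q<q_-(w)$, then $K>0$, and a positive rate is achieved with coherent states, heterodyne detection and classical post-processing.
\end{theorem}
\begin{IEEEproof}
The first claim is Proposition~\ref{conv}. For the second, we compute how the two operations act on the family~(\ref{G}).

\emph{Masking.} For $c,d>0$ we have $\min_z\{|A-z|^2/c+|B+z|^2/d\}=|A+B|^2/(c+d)$. Substituting~(\ref{G}) into~(\ref{maskeq}) therefore gives
\begin{equation}
G_{q,w,\epsilon}\longmapsto G_{q,w,\epsilon/(1+\theta)} .
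\end{equation}
So masking lowers $\epsilon$ to any desired positive value and preserves $q$ and $w$. Since
\[
G_{11}=1+\epsilon\,(q-2w+1)+O(\epsilon^2),
\]
it suffices to reach an attainable form with $q<2w-1$.

\emph{Multiplication.} Squaring the entries gives $G_{q',w',\epsilon'}$, where
\begin{equation}\label{square}
\epsilon'=\epsilon(2-\epsilon),\qquad w'=w\,\frac{2-w\epsilon}{2-\epsilon},\qquad
q'=\frac q{2-\epsilon}\left(q\epsilon+\frac{2(1-w\epsilon)^2}{1-\epsilon}\right).
\end{equation}

\emph{Iteration.} Mask the initial form down to a small $\epsilon$. Then alternate multiplication with masking from $\epsilon'$ back to $\epsilon$. By~(\ref{square}), one round changes the parameters by
\begin{equation}
w'-w=-\tfrac\epsilon2\,w(w-1)+O(\epsilon^2),\qquad q'-q=\tfrac\epsilon2\,q(q-4w+3)+O(\epsilon^2),
\end{equation}
uniformly on compact sets. Up to the error terms, this is an Euler step of length $\epsilon/2$ for
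\begin{equation}\label{ode}
\dot w=-w(w-1),\qquad \dot q=q\,(q-4w+3).
\end{equation}

Along a solution of~(\ref{ode}), $w$ decreases and stays at least $1$. The variable $p=1/q$ obeys the linear equation $\dot p=(4w-3)p-1$. Substitution shows that one solution is
\begin{equation}
p_*=\tfrac13\bigl(w^{-1}+w^{-2}+w^{-3}\bigr)=1/q_-(w).
\end{equation}
The difference $\Delta=p-p_*$ thus satisfies $\dot\Delta=(4w-3)\Delta$. Our assumption is $\Delta(0)>0$, so $\Delta(t)\ge e^t\Delta(0)$. The solution of~(\ref{ode}) therefore exists for all $t\ge0$, and at some finite time $T$ we have $q(T)<1\le2w(T)-1$.

The iterates converge to the solution on $[0,T]$ as $\epsilon\to0$. For small $\epsilon$, finitely many rounds thus produce an attainable form with $q<2w-1$. One more masking step and Lemma~\ref{crit} complete the proof.
\end{IEEEproof}

\subsection{Eve without a Quantum Memory}

\begin{theorem}\label{ind}
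For the channel~(\ref{model}), $K_{\rm ind}>0$ if and only if $q<q_+(w)$. Coherent states, heterodyne detection and classical post-processing suffice.
\end{theorem}
\begin{IEEEproof}
The converse is Proposition~\ref{conv}. Let $q<q_+(w)$ and $G=G_{q,w,\epsilon_0}$, and take the single-use pair of Lemma~\ref{init}. We claim that, for small enough $\delta$ in Definition~\ref{att},
\begin{equation}\label{four}
\mathcal V(U+\lambda W)<4\lambda\quad\text{for some }\lambda>0 .
\end{equation}

If $w\le2$, take $\lambda=1$ and write $U+W=[U+(w-1)W]+(2-w)W$. In~(\ref{Vdef}), use $L(f)$ for the first term and $L(\bar f)$ for the second. Up to an error vanishing with $\delta$,
\begin{equation}
\sqrt{\mathcal V(U+W)}\le\sqrt{q\epsilon_0+w^2(1-\epsilon_0)}+2-w<2 .
\end{equation}

If $w\ge2$, then by~(\ref{entries}) the condition $q<4(w-1)$ reads $\det G<4(1-G_{12})$. Since $G_{12}\le1$, this gives $\sqrt{G_{11}G_{22}}+G_{12}<2$. Hence $G(1,\lambda)<4\lambda$ at $\lambda=\sqrt{G_{11}/G_{22}}$, which proves the claim.

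After Eve has obtained her outcome $Z$, Alice announces a uniform random phase $\phi$. Set $u=\re(e^{i\phi}U)$ and $v=\lambda\re(e^{i\phi}W)$. Then $\E[uv]=\lambda/2$. Because $\phi$ is independent of $(U,W,Z)$,
\begin{equation}
\E\bigl(\E[u+v|Z,\phi]\bigr)^2=\tfrac12\E\bigl|\E[U+\lambda W|Z]\bigr|^2\le\tfrac12\mathcal V(U+\lambda W)<2\lambda .
\end{equation}
Lemma~\ref{AD}(ii) now gives one protocol that works for all of Eve's measurements.
\end{IEEEproof}

\subsection{Numerical Results}

The ratio of the two curves is
\begin{equation}
\frac{q_+}{q_-}=\begin{cases}1+\dfrac{(w-1)^2}{3w},&w\le2,\\[2mm] \dfrac43\,(1-w^{-3}),&w\ge2.\end{cases}
\end{equation}
The parameter $w$ does not depend on $\eta$, and $-d\log q/d\log\eta=(1+\eta)/(1-\eta)\ge1$. The two critical transmissivities therefore differ by at most this ratio, which is less than $4/3$, or $1.25$\,dB.

When $(1-\kappa)n_e\le1$, Eq.~(\ref{factor}) gives a simple statement:
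\begin{align}
K&=0\quad\text{if }\ \eta\le\frac{\kappa n_e}{1+n_e},\label{low1}\\
K&>0\quad\text{if }\ \eta>\frac{\kappa n_e}{1+n_e}\left(1+\frac{(1-\kappa)^2n_e^2}3\right).
\end{align}
At low noise, each decibel of loss in Eve's collection thus buys one decibel of range. Table~\ref{tab} lists some values.

\begin{table}[h]
\centering
\caption{Channel loss $-10\log_{10}\eta$ at the thresholds, rounded to $0.01$\,dB\label{tab}}
\begin{tabular}{|c|c|c|c|c|}\hline
$\kappa$&$n_e$&$K>0$ below&$K=0$ from&Upper bound of~\cite{Pan} is positive below\\\hline
$0.1$&$0.0005$&43.01&43.01&43.01\\
$0.1$&$0.5$&14.59&14.77&14.77\\
$0.6$&$1$&5.14&5.23&5.23\\
$0.01$&$100$&6.75&7.59&20.04\\\hline
\end{tabular}
\end{table}

\section{Comparison with an Uncharacterized Bypass}\label{comp}

The channel~(\ref{model}) fixes the way Eve injects noise. We now drop this assumption, in a version of the bypass model of Ghalaii \emph{et al.}~\cite{Gha} that places no limit on what Eve resends.

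A beam splitter gives Eve a fraction $\chi\in(0,1)$ of Alice's light. She applies an arbitrary channel, keeps one output in a quantum memory and forwards the other. A second arbitrary channel, whose environment she cannot access, maps the forwarded system and the uncollected light to Bob's mode. The same two channels act independently on every pulse. Alice and Bob know only $\chi$ and the overall channel between them, which is thermal with transmissivity $\eta$ and $N$ added photons.

\begin{theorem}\label{bypass}
A positive key rate can be achieved against all such attacks if and only if $\eta>\chi N$. Coherent states, heterodyne detection and classical post-processing suffice.
\end{theorem}
\begin{IEEEproof}
Suppose $\eta\le\chi N$. Eve heterodynes her share, obtaining $Z$. She forwards a thermal state with $N-\eta/\chi$ photons displaced by $\sqrt{\eta/\chi}\,Z$, and the bypass is discarded. This reproduces the observed channel on coherent states, and hence on all states. By Section~\ref{UB} it allows no key.

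Suppose $\eta>\chi N$. Under every attack, Eve's state given $\alpha$ is the image of $|\sqrt\chi\,\alpha\rangle$ under a channel. The one-mode case of~(\ref{gauss}) and property (c) give $L(\alpha)\le\chi V^2/(1+\chi V)$. The bound~(\ref{ybound}) holds under every attack, with $n_B=\eta V+N$. Normalizing as in Lemma~\ref{init} gives $L(\bar W)\le1$ and
\begin{equation}
L(U)\le\frac{\chi(\eta V+N)}{\eta(1+\chi V)}<1 .
\end{equation}
By (b), truncation perturbs these bounds by an arbitrarily small amount that does not depend on the attack. Lemma~\ref{crit} applies.
\end{IEEEproof}

With $\chi=\kappa$ and $N=\be n_e$, the threshold is $\eta=\kappa n_e/(1+\kappa n_e)$. It exceeds the value in~(\ref{low1}) by the factor $(1+n_e)/(1+\kappa n_e)$. At low noise, almost all of the extra range therefore follows from the bound on Eve's collection alone.

\section{Conclusions and Summary}\label{concl}

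We located the maximum tolerable loss of the thermal wiretap channel of~\cite{Pan} to within $1.25$\,dB, with a gap that closes quadratically at low noise. We found it exactly against individual attacks, and for collective attacks with an uncharacterized bypass. Attacks in which Eve's injection or the bypass correlates different pulses were not treated.

The region $q_-\le q<q_+$ remains open when Eve has a quantum memory. If $K$ vanishes somewhere in it, Theorem~\ref{ind} shows that no fixed measurement of single pulses can be the reason. That would be an optical counterpart of the bound secrecy recently found in finite dimensions~\cite{PGR,SBE}. Another open problem is to obtain useful rates near the thresholds.

\begin{thebibliography}{99}
\bibitem{MLG} F.~A. Mele, L.~Lami, and V.~Giovannetti, ``Maximum tolerable excess noise in continuous-variable quantum key distribution and improved lower bound on two-way capacities,'' arXiv:2303.12867.
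\bibitem{PLOB} S.~Pirandola, R.~Laurenza, C.~Ottaviani, and L.~Banchi, ``Fundamental limits of repeaterless quantum communications,'' \emph{Nat. Commun.} 8, 15043 (2017).
\bibitem{Nav} M.~Navascu\'es, J.~Bae, J.~I. Cirac, M.~Lewenstein, A.~Sanpera, and A.~Ac\'in, ``Key distillation from Gaussian states by Gaussian operations,'' arXiv:quant-ph/0405047.
\bibitem{Pan} Z.~Pan, K.~P. Seshadreesan, W.~Clark, M.~R. Adcock, I.~B. Djordjevic, J.~H. Shapiro, and S.~Guha, ``Secret key distillation across a quantum wiretap channel under restricted eavesdropping,'' arXiv:1903.03136.
\bibitem{Gha} M.~Ghalaii \emph{et al.}, ``Satellite-based quantum key distribution in the presence of bypass channels,'' \emph{PRX Quantum} 4, 040320 (2023).
\bibitem{Woo} L.~Wooltorton, T.~Upadhyaya, and M.~Razavi, ``Numerical security framework for quantum key distribution with bypass channels,'' arXiv:2603.21843.
\bibitem{YL} H.~P. Yuen and M.~Lax, ``Multiple-parameter quantum estimation and measurement of nonselfadjoint observables,'' \emph{IEEE Trans. Inf. Theory} 19, 740 (1973).
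\bibitem{Mau} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory} 39, 733 (1993).
\bibitem{BA} J.~Bae and A.~Ac\'in, ``Key distillation from quantum channels using two-way communication protocols,'' \emph{Phys. Rev. A} 75, 012334 (2007).
\bibitem{TLR} E.~Y.-Z. Tan, C.~C.-W. Lim, and R.~Renner, ``Advantage distillation for device-independent quantum key distribution,'' \emph{Phys. Rev. Lett.} 124, 020502 (2020).
\bibitem{HZ} M.~Hillery and M.~S. Zubairy, ``Entanglement conditions for two-mode states,'' \emph{Phys. Rev. Lett.} 96, 050503 (2006).
\bibitem{FC} J.~Fiur\'a\v{s}ek and N.~J. Cerf, ``Gaussian postselection and virtual noiseless amplification in continuous-variable quantum key distribution,'' \emph{Phys. Rev. A} 86, 060302(R) (2012).
\bibitem{Walk} N.~Walk, T.~C. Ralph, T.~Symul, and P.~K. Lam, ``Security of continuous-variable quantum cryptography with Gaussian postselection,'' \emph{Phys. Rev. A} 87, 020303(R) (2013).
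\bibitem{Stam} A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control} 2, 101 (1959).
\bibitem{KS} R.~K\"onig and G.~Smith, ``The entropy power inequality for quantum systems,'' \emph{IEEE Trans. Inf. Theory} 60, 1536 (2014).
\bibitem{MW} U.~M. Maurer and S.~Wolf, ``Unconditionally secure key agreement and the intrinsic conditional information,'' \emph{IEEE Trans. Inf. Theory} 45, 499 (1999).
\bibitem{PGR} J.~Pauwels, N.~Gisin, and R.~Renner, ``Bipartite bound information exists,'' arXiv:2607.25838.
\bibitem{SBE} S.~Sun, D.~Bhatti, and D.~Elkouss, ``Existence of bound secrecy in quantum key distribution,'' arXiv:2611.37185.
\bibitem{DW} I.~Devetak and A.~Winter, ``Distillation of secret key and entanglement from quantum states,'' \emph{Proc. R. Soc. A} 461, 207 (2005).
\bibitem{FuC} C.~A. Fuchs and C.~M. Caves, ``Mathematical techniques for quantum communication theory,'' \emph{Open Syst. Inf. Dyn.} 3, 345 (1995).
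\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{AD}}\label{appAD}

We use two published results. First, independent copies of a state with classical $C$ (Alice), classical $C'$ (Bob) and quantum $E$ (Eve) yield key at rate $H(C|E)-H(C|C')$ by communication from Alice~\cite{DW}. Second, the fidelity $F(\omega,\omega')=\|\sqrt\omega\sqrt{\omega'}\|_1$ is the infimum, over measurements, of the Bhattacharyya coefficient of the outcome laws~\cite{FuC}.

Fix a small $\lambda>0$. Using local randomness, Alice and Bob draw signs $s_A$ and $s_B$ with conditional means $\lambda u$ and $\lambda v$. The signs agree with probability $p=(1+\lambda^2c)/2$, so
\begin{equation}
\beta:=\frac{1-p}p=1-2\lambda^2c+O(\lambda^4).
\end{equation}
On $\ell$ copies, Alice chooses a uniform sign $C$ and announces every $Cs_{A,i}$. Bob accepts if all the products $Cs_{A,i}s_{B,i}$ are equal, and calls their value $C'$. Given acceptance, $C$ is uniform and $\Pr(C'\ne C)=\beta^\ell/(1+\beta^\ell)<1/2$. Hence
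\begin{equation}\label{bobcost}
H(C|C')=O(\ell\beta^\ell).
\end{equation}

Let $\omega_\pm$ be Eve's state for one copy, including the announced sign, conditional on $C=\pm1$ and $s_A=s_B$. For an outcome $Z$ obtained from her source system, put $g=\E[uv|Z]$ and $d=\E[u+v|Z]$. Then
\[
\Pr(s_A=s_B=\pm1\,|\,Z)=\tfrac14(1+\lambda^2g\pm\lambda d).
\]
The Bhattacharyya coefficient of the two laws of $Z$ together with the announced sign is therefore
\begin{equation}\label{bhat}
\frac{\E\sqrt{(1+\lambda^2g)^2-\lambda^2d^2}}{1+\lambda^2c}\ \ge\ F_0:=1-\frac{\lambda^2s}2-C_0\lambda^4 ,
\end{equation}
where $C_0$ depends only on the bounds on $u$ and $v$.

\emph{Case (i).} For small $\lambda$ we have $F_0^2>\beta$. Both values of the announced sign leave Eve with the same two operators to distinguish. Taking the infimum in~(\ref{bhat}) thus gives $F(\omega_+,\omega_-)\ge F_0$. Her states given acceptance and $C=\pm1$ dominate $\frac12\omega_\pm^{\otimes\ell}$, so their fidelity is at least $F_0^\ell/2$.

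By Uhlmann's theorem, these states can be produced by a channel from two fixed pure qubit states with overlap $F_0^\ell/2$. Give Eve that qubit instead. With $h$ the binary entropy,
\[
H(C|E)=\log2-h\!\left(\tfrac12-\tfrac14F_0^\ell\right)\ge F_0^{2\ell}/8 .
\]
This exceeds~(\ref{bobcost}) for large $\ell$.

\emph{Case (ii).} For small $\lambda$ we have $F_0>\beta$. Now $\omega_\pm$ are probability laws whose log-likelihood ratio has modulus at most $1$. The ratio changes sign with the announced sign, so it has mean zero under the law proportional to $\sqrt{\omega_+\omega_-}$. Let $\Lambda$ be its sum over $\ell$ independent samples from that law. By Jensen's inequality,
\[
\int\min\{\omega_+^{\otimes\ell},\omega_-^{\otimes\ell}\}\ge F_0^\ell\,\E e^{-|\Lambda|/2}\ge F_0^\ell e^{-\sqrt\ell/2}.
\]
Eve's data given acceptance can therefore be produced from a copy of $C$ that is erased with probability $\frac12F_0^\ell e^{-\sqrt\ell/2}$. Give her that copy instead. Then $H(C|E)$ is $\log2$ times this probability, which exceeds~(\ref{bobcost}) for large $\ell$.

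In both cases the strengthened Eve is finite dimensional and does not depend on the attack. One code from~\cite{DW} thus serves for all attacks satisfying the hypothesis.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{mask}}\label{appMask}

Let $(U,W)$ be a normalized pair and let $\delta>0$. Choose a radial probability density $\pi$ on $\mathbb C$ with $\sqrt\pi$ smooth and compactly supported. Its score $j(t)=\partial_{\bar t}\log\pi(t)$ satisfies $\E[\bar t\,j]=-1$. By smoothly truncating and rescaling a Gaussian, we can arrange $\E|t|^2=\theta$ and $\E|j|^2\le1/\theta+\delta$. For all $k,\gamma\in\mathbb C$ we then have
\begin{equation}\label{score}
\E|kt+\gamma j|^2\le\frac{|\theta k-\gamma|^2}\theta+\delta|\gamma|^2 .
\end{equation}

\emph{The derived source.} Put $g_t=1+(\bar tW+t\bar W)/\sqrt m$. As $m\to\infty$, $g_t\to1$ uniformly, so we may assume $1/2\le g_t\le3/2$. Bob draws $t\sim\pi$ privately and accepts a block of $m$ copies with probability $\prod_i\bigl(g_t(y_i)/2\bigr)$.

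Since $\E g_t=1$, the block is accepted with probability $2^{-m}$ for every $t$. Given acceptance, $t$ still has law $\pi$. Given also $t$, the copies are independent, each with density $g_t$ relative to its original law. Set
\[
U'=m^{-1/2}\textstyle\sum_iU_i,\qquad W'=t .
\]
By~(\ref{pair}), $\E[g_tU]=t/\sqrt m$, so the conditional mean of $U'$ is $t$. Thus $U'$, $W'$ and $U'W'$ have mean zero, and $\E[U'\bar W']=\theta$.

\emph{Eve's operators.} Primes on $\sigma$ and $L$ refer to the derived source. Let $\sigma_t=\sigma[g_t]$ and
\[
D_t[f]=m^{-1/2}\sum_{i=1}^m\sigma_t^{\otimes(i-1)}\otimes\sigma[f]\otimes\sigma_t^{\otimes(m-i)} .
\]
The function $U_t=g_t\,(U-t/\sqrt m)$ has mean zero and tends uniformly to $U$. We have
\begin{equation}
\sigma'=\int\pi\,\sigma_t^{\otimes m},\qquad
\sigma'[W']=\int\pi\,t\,\sigma_t^{\otimes m},\qquad
\sigma'[U']=\int\pi\,\bigl(t\,\sigma_t^{\otimes m}+D_t[U_t]\bigr).
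\end{equation}
Since $\partial_{\bar t}\,\sigma_t^{\otimes m}=D_t[W]$, integration by parts gives $\int\pi\,(j\,\sigma_t^{\otimes m}+D_t[W])=0$. Adding any multiple $\gamma$ of this identity,
\begin{equation}\label{rep}
\sigma'[k_1U'+k_2W']=\int\pi\,\Bigl\{\bigl((k_1+k_2)t+\gamma j\bigr)\sigma_t^{\otimes m}+D_t[k_1U_t+\gamma W]\Bigr\}.
\end{equation}

\emph{Bounding the metric.} If $\E f=0$ and $\sigma[f]=\sigma_t^{1/2}X$, then $\Tr\sigma_t^{1/2}X=0$. So $(\sigma_t^{1/2})^{\otimes m}$ and the $m$ operators obtained by replacing one factor with $X$ are mutually orthogonal. By (a) and (c),
\begin{equation}\label{orth}
\mathsf L\bigl(k\,\sigma_t^{\otimes m}+D_t[f]\,\big|\,\sigma_t^{\otimes m}\bigr)\le|k|^2+\mathsf L(\sigma[f]\,|\,\sigma_t)\le|k|^2+\frac{L(f)}{\inf g_t}.
\end{equation}
Apply joint convexity to~(\ref{rep}), followed by~(\ref{orth}) and~(\ref{score}):
\begin{equation}\label{Lnew}
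L'(k_1U'+k_2W')\le\frac{|\theta(k_1+k_2)-\gamma|^2}\theta+L(k_1U+\gamma W)+(\delta+o(1))(|k_1|^2+|\gamma|^2).
\end{equation}
Here $o(1)\to0$ as $m\to\infty$, independently of $k_1$, $k_2$ and $\gamma$. The same argument applied to the adjoint of~(\ref{rep}), with $k_1=0$, $k_2=1$ and $\gamma=\theta/(1+\theta)$, gives
\begin{equation}\label{Rnew}
L'(\bar W')\le\frac{\theta^2\bigl(\theta+L(\bar W)\bigr)}{(1+\theta)^2}+\delta+o(1).
\end{equation}

\emph{Normalization.} The variables
\[
U''=U'/\sqrt{1+\theta},\qquad W''=W'\sqrt{1+\theta}/\theta
\]
form a normalized pair. Choose $(U,W)$ as in Definition~\ref{att}, and then take $m$ large. By~(\ref{Rnew}), $L'(\bar W'')\le1+O(\delta)$. In~(\ref{Lnew}) put
\[
k_1=\frac{z_1}{\sqrt{1+\theta}},\qquad k_2=\frac{z_2\sqrt{1+\theta}}\theta,\qquad\gamma=\frac z{\sqrt{1+\theta}},
\]
where $z$ is the minimizer in~(\ref{maskeq}), which is linear in $(z_1,z_2)$. We obtain
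\[
L'(z_1U''+z_2W'')\le G'(z_1,z_2)+O(\delta)(|z_1|^2+|z_2|^2).
\]
The implied constants depend only on $G$ and $\theta$. Since $\delta$ is arbitrary, $G'$ is attainable.\hfill$\blacksquare$

\end{document}
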